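# Time-Varying Optimal Transport Coverage Control Through Singularities: A Distributed Law and Tracking Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-discrete optimal transport reduces time-varying coverage to keeping each agent at the barycenter of an equal-mass Laguerre cell. Napolitano and di Bernardo proved that a centralized law tracks these conditions exponentially, provided that agents never collide, topological changes are locally finite, and a sensitivity matrix stays invertible. This paper gives a distributed sliding-mode law that needs none of these hypotheses. It applies on a convex body to any density that is bounded above and away from zero and is Lipschitz in time. From any distinct initial positions, the agents stay uniformly separated and the masses are exactly balanced after a prescribed time. Under a speed limit $U$, the long-run mean residual is $O(1/U)$. With growing gains, the residual decays exponentially outside a set of times of arbitrarily small measure, and for generic $C^1$ densities it is exactly zero outside such a set. The order $1/U$ is optimal in the worst case for $N\ge2$ agents in every dimension $d\ge2$. The exceptional times cannot be removed either: for two agents in a disk and an open set of densities, no continuous trajectory has a residual tending to zero.

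## 1. Introduction

Coverage control asks a team of mobile agents to represent a prescribed spatial density. In the Voronoi framework of Cortés et al. [7], each agent moves toward the centroid of its cell. Lee et al. [13] treated moving densities by inverting the Jacobian of the centroid error. Bao et al. [5] approximate that law to any accuracy with two-hop communication, still assuming invertibility, and an optimization-based decentralized design appears in [19]. Keene et al. [11] avoid the inversion when the density is carried by a known diffeomorphism, at the price of modifying the cost. They identify saddle-node bifurcations as an obstacle, and describe decentralized guarantees for general densities as open.

Optimal transport (OT) replaces Voronoi cells by Laguerre cells of equal mass. For static densities, distributed dynamics were proposed by Pavone et al. [17] and Inoue et al. [10]. Lloyd iterations and gradient flows with exactly balanced cells are studied in [15] and [14], where collisions are shown not to occur. The closest work is that of Napolitano and di Bernardo [16], who treat moving densities. Their Theorem 1 gives exponential tracking by a centralized law, under three hypotheses on the closed-loop trajectory: no collisions, locally finitely many topological changes, and invertibility of a matrix $\mathbf M$. The last is left for future study. Their gradient-based variant [16, Theorem 3] guarantees only a bounded mass error.

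This paper determines what can be tracked when nothing is assumed about the trajectory. The main contributions are:

1. A distributed law with global existence, uniform separation, exact mass balance, and exponential tracking outside a small set of times under growing gains (Theorem 1). It uses neither $\mathbf M$ nor the time derivative of the density.
2. Exact tracking with sufficiently large gains, outside a small set of times for generic $C^1$ densities, and after a finite time near nonsingular branches of local minimizers (Theorem 2 and Proposition 1). In one dimension, a constant gain gives the global optimum in finite time (Theorem 3).
3. Lower bounds for all controllers. The $O(1/U)$ mean residual of Theorem 1 has optimal order for all $N,d\ge2$ (Theorem 4). The pointwise conclusion of [16, Theorem 1] is unattainable on an open set of densities for $N=d=2$ (Theorem 5).

Several tools are borrowed. Finite-time convergence through signed gradients follows Cortés [6], and the energy estimate is of the kind used for vanishing-viscosity limits [2]. Separation of barycenters is used in [15], and Poincaré inequalities control semi-discrete dual variables in [12, 4].

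Sec. 2 collects background and Sec. 3 states the problem. Sec. 4 presents the controller, Sec. 5 proves the lower bounds, and Sec. 6 concludes.

## 2. Background

Throughout, $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior, and $N\ge2$. The Euclidean norm is $|\cdot|$, and $\|p\|_\infty=\max_i|p_i|$. A configuration $p=(p_1,\dots,p_N)$ is *collision-free* if its points are distinct. Lebesgue measure is written $\operatorname{vol}$ in space and $\operatorname{meas}$ in time. We set $\operatorname{Sgn}(v)=\{v/|v|\}$ for $v\ne0$, and $\operatorname{Sgn}(0)$ is the closed unit ball.

### 2.1 Semi-discrete Optimal Transport

Let $\rho$ be a positive probability density on $\Omega$, and let $c_i(x)=\frac12|x-p_i|^2$. The optimal cost of transporting $\rho$ to $\frac1N\sum_i\delta_{p_i}$ is

$$
\mathcal E(p)=\max_\phi F(p,\phi),\qquad F(p,\phi)=\int_\Omega\min_i(c_i-\phi_i)\,\rho\,dx+\frac1N\sum_i\phi_i. \tag{1}
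$$

We always normalize $\phi_N=0$. The Laguerre cells, their masses and their barycenters are

$$
V_i=\{x\in\Omega: c_i-\phi_i\le c_j-\phi_j\ \ \forall j\},\qquad a_i=\int_{V_i}\rho,\qquad b_i=\frac1{a_i}\int_{V_i}x\rho .
$$

For collision-free $p$, the cells overlap in null sets, so $a_i$ and $a_ib_i$ depend continuously on $(p,\phi)$. A maximizer in (1) exists. The maximizers are exactly the *balanced* vectors, those with $a_i=1/N$ for all $i$, and for them $\mathcal E=\sum_i\int_{V_i}c_i\rho$ [3].

We use one regularity result [8, Theorem 1 and Proposition 1.1 of the arXiv version]. If $\rho\in C^0\cap W^{1,1}$, then $F$ is $C^2$ wherever $p$ is collision-free and all cells have positive volume. There,

$$
\nabla_{p_i}F=a_i(p_i-b_i),\qquad \partial_{\phi_i}F=1/N-a_i. \tag{2}
$$

The second derivatives are cell and facet integrals, linear in $\rho$. Before normalization, $\partial a/\partial\phi$ is the graph Laplacian with weights $|p_i-p_j|^{-1}\int_{V_i\cap V_j}\rho\,dS$.

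### 2.2 Coverage Control

Let the density depend on time, and put $e_i=p_i-b_i$. By (2), the first-order optimality conditions read $R(z,t)=0$, where

$$
z=(p,\phi_1,\dots,\phi_{N-1}),\qquad R=\big(e_1,\dots,e_N,\ a_1-\tfrac1N,\dots,a_{N-1}-\tfrac1N\big).
$$

With $\mathbf M=\partial R/\partial z$ and a positive diagonal gain matrix $\mathbf K$, the law of [16, Theorem 1] is

$$
\dot z=-\mathbf M^{-1}(\mathbf KR+\partial_tR). \tag{3}
$$

It gives $\dot R=-\mathbf KR$ for as long as it is defined.

## 3. Modeling and Problem Statement

The agents obey $\dot p_i=u_i$ in $\mathbb R^d$ and must cover the probability densities $\rho_t=\rho(\cdot,t)$, $t\ge0$.

**Assumption 1.** There are constants with $0<\rho_-\le\rho\le\rho_+$ and $\|\rho_t-\rho_s\|_{L^1}\le\ell|t-s|$.

**Assumption 2.** The initial configuration is collision-free.

**Assumption 3.** Agent $i$ can evaluate $a_i$ and, when $a_i>0$, also $b_i$.

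Assumption 2 concerns the initial time only, and initial cells may be empty. Assumption 3 is part of the local information model of [16], in which an agent uses the states of its Laguerre neighbors and the density on its own cell.

Fix a compact convex set $\Omega_0$, of diameter $D$, containing $\Omega$ and the initial positions. Define

$$
\delta=\frac1{N\rho_+D^{d-1}},\qquad \sigma=\frac\delta4,\qquad B=\frac{N^2D^2\rho_+\ell}{4\rho_-}.
$$

Since $\rho_+D^d\ge1$, we have $\sigma\le D$. As in [16], the objective is to track the first-order conditions for minimizing $\mathcal E(\cdot,t)$. We measure their violation by the residual

$$
r=\frac1N\sum_i|e_i|+\sum_i\Big|a_i-\frac1N\Big|,
$$

with the convention $e_i=0$ when $a_i=0$.

## 4. Sliding-mode Optimal Transport Strategy

There are three difficulties. The dual variables must follow a moving optimum without solving a linear system. The agents must stay apart, since the partition degenerates at collisions. Finally, the stationary point being followed may disappear. We address these with a maximum principle, a separation estimate and an energy inequality, respectively.

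### 4.1 Proposed solution

Fix $T_0>0$. A gain $K$ is *admissible* if it vanishes on $[0,T_0)$ and is positive, continuous and nondecreasing on $[T_0,\infty)$. Formulas for $K$ below refer to $t\ge T_0$. The proposed dynamics are

$$
\begin{aligned}
\dot p_i&\in-K(t)\big(e_i+\sigma\operatorname{Sgn}(e_i)\big), && i\le N,\\
\dot\phi_i&\in\kappa(t)\operatorname{Sgn}\big(1/N-a_i\big), && i<N,
\end{aligned} \tag{4}
$$

where

$$
\kappa(t)=4ND^2K(t)+B+\nu,\qquad \nu\ge\big(\|\phi(0)\|_\infty+D^2/2\big)/T_0 .
$$

A solution is a locally absolutely continuous curve, in the collision-free set, that satisfies (4) almost everywhere. Uniqueness is not claimed.

**Lemma 1 (Separation of barycenters).** Let $p\in\mathbb R^{dN}$ be collision-free, let $i\ne j$ with $a_i,a_j>0$, and put $n=(p_i-p_j)/|p_i-p_j|$. Then $n\cdot(b_i-b_j)\ge N\delta(a_i+a_j)/2$.

*Proof.* For some $h$, we have $V_i\subset\{n\cdot x\ge h\}$ and $V_j\subset\{n\cdot x\le h\}$. A slab of width $s$ has mass at most $\rho_+D^{d-1}s=s/(N\delta)$. Hence

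$$
a_i(n\cdot b_i-h)\ge\int_0^\infty\Big(a_i-\frac s{N\delta}\Big)_+ds=\frac{N\delta a_i^2}2 .
$$

Divide by $a_i$ and add the corresponding inequality for $j$. ∎

**Lemma 2 (Dual variables).** For collision-free $p,p'\in\Omega_0^N$, the following hold.

(a) The balanced vector $\phi^\star(p,t)$ is unique, $\|\phi^\star\|_\infty\le D^2/2$, and

$$
\|\phi^\star(p,t)-\phi^\star(p',t')\|_\infty\le2ND\|p-p'\|_\infty+B|t-t'| .
$$

(b) If $w=\phi-\phi^\star(p,t)\neq0$, then some $i<N$ satisfies $|w_i|=\|w\|_\infty$ and $w_i\,(a_i(p,\phi,t)-1/N)>0$.

*Proof.* Let $\phi^\star$ be balanced at $(p,t)$. Evaluating at a point of $V_j$ gives $\phi_i^\star-\phi_j^\star\le c_i-c_j\le D^2/2$, so $\|\phi^\star\|_\infty\le D^2/2$. For a nonempty proper index set $S$, define on $\Omega$

$$
f_S=\min_{i\in S}(c_i-\phi_i^\star)-\min_{j\notin S}(c_j-\phi_j^\star).
$$

This function is continuous and piecewise affine, with $|\nabla f_S|\le D$. The set $\{f_S\le0\}=\bigcup_{i\in S}V_i$ has $\rho_t$-mass $\#S/N$.

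(a) Let $\phi'$ be balanced at $(p',t')$, with associated functions $f_S'$. Sort the entries of $\phi'-\phi^\star$. Let $\Delta>0$ be a gap between consecutive entries, and let $S$ index the entries above it. Each cost changes by at most $D\|p-p'\|_\infty$, so

$$
f_S'\le f_S-g,\qquad g:=\Delta-2D\|p-p'\|_\infty .
$$

Suppose $g>0$. Both $\{f_S\le0\}$ and $\{f_S>g\}\supset\{f'_S>0\}$ have volume at least $1/(N\rho_+)$. On a convex domain of diameter at most $D$, a function $u\in W^{1,1}$ with mean $\bar u$ satisfies $\|u-\bar u\|_{L^1}\le\frac D2\|\nabla u\|_{L^1}$ [1]. Taking $u=\min\{\max\{f_S,0\},g\}$ yields

$$
\frac g{N\rho_+}\le\frac{D^2}2\operatorname{vol}\{0<f_S\le g\}.
$$

On the other hand, $\{f_S\le g\}\subset\{f'_S\le0\}$, and the latter set has $\rho_{t'}$-mass $\#S/N$. Therefore

$$
\rho_-\operatorname{vol}\{0<f_S\le g\}\le\int_{\{f'_S\le0\}}(\rho_t-\rho_{t'})\le\frac\ell2|t-t'| .
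$$

Thus $g\le B|t-t'|/N$, which also holds when $g\le0$. There are at most $N-1$ gaps and one entry is zero, so the estimate follows. Taking $(p',t')=(p,t)$ gives uniqueness.

(b) Let $\Delta>0$ be a gap between consecutive entries of $w$, and let $S$ index the entries above it. For the vector $\phi$, the cells indexed by $S$ cover $\{f_S\le\Delta\}$. Since $f_S$ takes both positive and nonpositive values on the convex body $\Omega$, the set $\{0<f_S<\Delta\}$ has positive volume. Hence these cells have total mass greater than $\#S/N$.

If $\|w\|_\infty=\max_iw_i$, the highest gap gives a maximizing index with $a_i>1/N$. Otherwise, the lowest gap gives a minimizing index with $a_i<1/N$. In either case $i\ne N$, because $w_N=0$. ∎

**Theorem 1 (Tracking through singularities).** Suppose Assumptions 1–3 hold and $K$ is admissible. Then (4) has a solution, and every maximal solution is defined on $[0,\infty)$ and has the following properties.

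(i) The agents stay in $\Omega_0$, their speeds are at most $2DK(t)$, and for $i\ne j$,

$$
|p_i(t)-p_j(t)|\ge\min\{|p_i(0)-p_j(0)|,\ \delta/2\}.
$$

(ii) For all $t\ge T_0$, every cell has mass $1/N$ and $\|\phi(t)\|_\infty\le D^2/2$.

(iii) For $T_0\le s\le t$,

$$
\int_s^tK\,r\,(r+\sigma)\,d\tau\le\frac{D^2}4\big(2+\ell(t-s)\big). \tag{5}
$$

(iv) If $K=U/(2D)$, then all speeds are at most $U$ and

$$
\limsup_{T\to\infty}\frac1T\int_0^Tr\,dt\le\frac{2D^3\ell}{\delta\,U}.
$$

(v) If $K=K_0e^{2\lambda t}$ with $\lambda>0$, then $r(t)\le e^{-\lambda t}$ for all $t\ge T_0$ outside a set of measure at most

$$
\frac{D^2(2+\ell)}{\delta K_0(1-e^{-\lambda})}.
$$

*Proof.* Local solutions exist for an upper semicontinuous, locally bounded inclusion with nonempty compact convex values [9, §7]. Up to time $T_0$ the agents are at rest and the dual inclusion is bounded, so solutions reach $T_0$. Afterwards, the existence result applies wherever $p$ is collision-free and all masses are positive. We first derive estimates that hold on $[0,T_0]$, and beyond it for as long as these two conditions persist.

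*Confinement.* If $p_i\notin\Omega_0$, its velocity is a nonnegative multiple of $b_i-p_i$, with $b_i\in\Omega_0$. Its distance to $\Omega_0$ therefore cannot increase. So the agents remain in $\Omega_0$, and $|\dot p_i|\le K(D+\sigma)\le2DK$.

*Mass balance.* Put $w(t)=\phi(t)-\phi^\star(p(t),t)$ and $\omega=\|w\|_\infty$. Both are locally Lipschitz by Lemma 2(a). Consider a time at which (4) holds, these functions are differentiable, and $\omega>0$. Take $i$ from Lemma 2(b), and let $\varsigma$ be the sign of $w_i$. The nonnegative function $\omega-\varsigma w_i$ vanishes at that time, so its derivative does too. Also $\varsigma\dot\phi_i=-\kappa$. Hence, almost everywhere on $\{\omega>0\}$,

$$
\dot\omega=\varsigma\dot w_i\le-\kappa+2ND\cdot2DK+B=-\nu .
$$

Since $\omega(0)\le\nu T_0$, the function $\omega$ vanishes at $T_0$ and stays zero. In particular, all masses equal $1/N$ from $T_0$ on.

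*Separation.* For $t\ge T_0$, Lemma 1 gives

$$
\frac d{dt}|p_i-p_j|\ge K\big(n\cdot(b_i-b_j)-|p_i-p_j|-2\sigma\big)\ge K\big(\delta/2-|p_i-p_j|\big).
$$

This proves the distance bound. At any finite endpoint the state has a limit, which is collision-free and balanced. The solution therefore continues, and (i) and (ii) hold for all time.

*Dissipation.* The oscillation of $\min_i(c_i-\phi_i)$ on $\Omega$ is at most $D^2/2$. By (1), $\mathcal E$ is therefore $D^2\ell/4$-Lipschitz in time. It is also Lipschitz in $p\in\Omega_0^N$. Using the balanced cells of $p$ as a transport plan for $p'$ gives

$$
\mathcal E(p',t)\le\mathcal E(p,t)+\frac1N\sum_i\Big(e_i\cdot(p_i'-p_i)+\tfrac12|p_i'-p_i|^2\Big).
$$

Consequently, for almost every $t\ge T_0$,

$$
\frac d{dt}\mathcal E(p(t),t)\le-\frac KN\sum_i\big(|e_i|^2+\sigma|e_i|\big)+\frac{D^2\ell}4\le-Kr(r+\sigma)+\frac{D^2\ell}4 .
$$

Since $0\le\mathcal E\le D^2/2$, integration gives (5), and (iv) follows from $\sigma=\delta/4$.

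For (v), let $I_k=[T_0+k,T_0+k+1]$. By Markov's inequality and (5),

$$
\operatorname{meas}\{t\in I_k:r>e^{-\lambda t}\}\le\frac1{K_0}\int_{I_k}e^{-\lambda t}Kr\,dt\le\frac{D^2(2+\ell)}{\delta K_0}e^{-\lambda k}.
$$

Summing over $k\ge0$ completes the proof. ∎

**Remark 1.** The hypotheses of [16] provide $\rho_\pm$ only on bounded time intervals, which is enough for the exponential statement. Use bounds valid on $[0,T_0]$ initially, and recompute $\sigma$ and $B$ on each $I_k$. The same proof gives global existence, absence of collisions, (ii), and (5) with piecewise constant $\sigma$. For $K=K_0e^{3\lambda t}$, Markov's inequality applied to $r^2$ gives $r\le e^{-\lambda t}$ for $t\ge T_0$ outside a set of measure $O(1/K_0)$.

### 4.2 Exact tracking

Where $\mathbf M$ is nonsingular, the same law can make the residual vanish. For a $C^1$ density, call $t$ *regular* if $\mathbf M$ is invertible at every solution of $R(\cdot,t)=0$.

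**Theorem 2 (Exact tracking).** In the setting of Theorem 1, let $\rho\in C^1(\Omega\times[0,\infty))$ and $\varepsilon\in(0,1)$.

(a) For each nonempty compact set $J\subset[T_0,\infty)$ of regular times there is a constant $C_J$, independent of the gain and of the solution, such that

$$
\operatorname{meas}\{t\in J:r(t)>0\}\le C_J/K(\min J).
$$

(b) If almost every time is regular, there is an admissible gain for which every solution satisfies $\operatorname{meas}\{t\ge T_0:r(t)>0\}<\varepsilon$.

(c) If every time is regular, that gain can be chosen so that, in addition, some solution from the given initial state has $r(t)=0$ for all $t\ge T_0+\varepsilon$.

(d) Let $q(t)$, $t\ge T_0$, be a continuous branch of collision-free local minimizers of $\mathcal E(\cdot,t)$ along which $\mathbf M$ is invertible. For a suitable admissible gain, every solution with $p(0)$ sufficiently close to $q(T_0)$ satisfies $p(t)=q(t)$ for all $t\ge T_0+\varepsilon$.

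*Proof.* By Sec. 2.1, $R$ is $C^1$ in $z$. Its derivatives are built from integrals of $\rho$ and $\partial_t\rho$, so it is jointly $C^1$ in $(z,t)$. The facet graph of a balanced partition of a convex body is connected, so the reduced Laplacian is invertible. Thus $\phi^\star$ is $C^1$, and so is

$$
e(p,t):=p-b(p,\phi^\star(p,t),t)=N\nabla_p\mathcal E(p,t).
$$

The matrix $\partial_pe$ is the Schur complement of the Laplacian block of $\mathbf M$. It is therefore invertible exactly when $\mathbf M$ is. After $T_0$ we have $r=\frac1N\sum_i|e_i(p,t)|$.

*Estimate near a branch.* Let $q$ be a $C^1$ branch of nonsingular zeros of $e$ on a compact time interval. Set

$$
g(p,t)=\mathcal E(p,t)-\mathcal E(q(t),t)=\frac1N\int_0^1e\big(q+s(p-q),t\big)\cdot(p-q)\,ds .
$$

This formula shows that, near the branch, $g$ is $C^1$, $g=O(|p-q|^2)$ and $\partial_tg=O(|p-q|)$. By nonsingularity, there are $\varrho,C>0$ such that, in the tube $|p-q(t)|\le2\varrho$,

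$$
|p-q|\le Cr,\qquad |g|\le Cr^2,\qquad|\partial_tg|\le Cr .
$$

If $K\ge2C/\sigma$, a solution in the tube satisfies

$$
\dot g\le-K\sigma r+Cr\le-K\sigma r/2. \tag{6}
$$

Since $\dot g=0$ almost everywhere on $\{g=0\}$, we have $g\ne0$ almost everywhere on $\{r>0\}$. There, $K\le(2\sqrt C/\sigma)(-\dot g)/\sqrt{|g|}$. As $g$ is monotone, any time interval $I'$ spent in the tube satisfies

$$
\int_{I'}K\,\mathbf 1_{\{r>0\}}\,dt\le\frac{2\sqrt C}\sigma\int_{-D^2/2}^{D^2/2}\frac{dy}{\sqrt{|y|}}=:C'. \tag{7}
$$

No sign is required of $g$, so (7) holds near saddles as well as minimizers.

(a) Fix $t_0\in J$. Lemma 1 gives $|p_i-p_j|\ge\delta-Nr$, so configurations with small residual lie in a compact collision-free set. The zeros at time $t_0$ are isolated, hence finite in number. By the implicit function theorem and compactness, there is a compact interval $I$ around $t_0$ on which:

- the zeros form finitely many nonsingular $C^1$ branches, with disjoint tubes of radius $2\varrho$ as above;
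- $r\ge r_0>0$ outside the open inner tubes of radius $\varrho$.

In particular, the regular times form an open set.

Work on $I^+=I\cap[\min J,\infty)$, and suppose $K(\min J)\ge\max\{1,2C/\sigma\}$. By (5), the integral of $K$ over the times spent outside the inner tubes is bounded independently of $K$.

Call a *visit* a maximal time interval spent in an open outer tube during which the solution meets the inner tube. Every visit, except possibly the first, contains a passage from radius $2\varrho$ to radius $\varrho$. Since $|\dot p-\dot q|\le C''K$, each passage contributes at least $\varrho/C''$ to the integral just bounded. The number of visits is thus bounded independently of $K$.

Applying (7) to each visit bounds $\int_{I^+}K\mathbf 1_{\{r>0\}}$. A finite cover of $J$ proves (a) when $K(\min J)$ exceeds a threshold. Below the threshold, (a) holds after enlarging $C_J$.

(b) Choose compact sets $J_k\subset I_k$ of regular times with $\operatorname{meas}(I_k\setminus J_k)<2^{-k-2}\varepsilon$. Any admissible gain with $K(T_0+k)\ge2^{k+2}C_{J_k}/\varepsilon$ for all $k$ works.

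(c) The local description in (a) now holds at every time. The zeros therefore form finitely many $C^1$ branches $q$ on $[T_0,\infty)$. Increase the gain of (b) so that $K\sigma\ge\|\dot q\|_\infty$ for each branch. By Lemma 2(a), each curve $(q,\phi^\star(q,t))$ then solves (4). By (b), any solution meets one of these curves before $T_0+\varepsilon$, and can be continued along it.

(d) The branch is $C^1$ and the Hessian along it is positive definite. On each $I_k$ we may thus shrink the tube so that $g$ is bounded below by a positive multiple of $|p-q|^2$. Choose $K$ so that (6) holds on every $I_k$ and $K(T_0)>C'/\varepsilon$, where $C'$ is the constant for $I_0$.

By (6), a solution starting close enough to $q(T_0)$ stays in the tube during $I_0$. By (7), it meets $q$ before $T_0+\varepsilon$. From then on $g$ is nonnegative and nonincreasing, so it remains zero on $I_0$ and, inductively, on every $I_k$. ∎

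The hypothesis of (b) is generic. Theorem 5 will show that invertibility at all times is not.

**Proposition 1 (Genericity).** Let $\rho\in C^1$ satisfy Assumption 1. There is a finite-dimensional space $P$ of polynomials in $x$, with zero mean on $\Omega$, with the following property. For almost every $\eta\in P$ with $\sup_\Omega|\eta|<\rho_-/2$, almost every time is regular for $\rho+\eta$.

*Proof.* By Lemmas 1 and 2, the stationary states of all these densities lie in one compact set $Z$ of collision-free states whose cells have positive volume. The gradient $\nabla_zF$ is affine in $\eta$, with linear part

$$
\eta\mapsto\Big(\big(\textstyle\int_{V_i}(p_i-x)\eta\big)_{i\le N},\ \big(-\int_{V_i}\eta\big)_{i<N}\Big).
$$

This map is onto when $\eta$ ranges over all zero-mean polynomials. Indeed, if $(v,w)$ annihilates its range and $w_N:=0$, then $\sum_i(v_i\cdot(p_i-x)-w_i)\mathbf 1_{V_i}$ is constant almost everywhere. This forces $v=0$ and $w=0$. By continuity and compactness, one finite-dimensional space $P$ gives surjectivity on all of $Z$.

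For fixed $t$, the zeros of $(z,\eta)\mapsto\nabla_zF$ therefore form a $C^1$ manifold of dimension $\dim P$. By Sard's theorem, almost every $\eta$ is a regular value of its projection to $P$. For such $\eta$, the matrix $\nabla_z^2F$ is invertible at every zero, where it equals $\operatorname{diag}(\mathbf I/N,-\mathbf I)\,\mathbf M$. The set of nonregular pairs $(t,\eta)$ is relatively closed, because $Z$ is compact. Fubini's theorem concludes the proof. ∎

In one dimension, neither smoothness nor growing gains are needed.

**Theorem 3 (One-dimensional result).** In the setting of Theorem 1, let $d=1$ and $v=\ell/(2\rho_-)$, and take a constant gain with $K\sigma>v$. Then, for every solution, $p(t)$ is a global minimizer of $\mathcal E(\cdot,t)$ for all $t\ge T_0+D/(K\sigma-v)$.

*Proof.* Label the agents in increasing order, which Theorem 1(i) preserves. After $T_0$, the cells are the consecutive intervals of mass $1/N$. Hence $b_i(t)=N\int_{(i-1)/N}^{i/N}Q_t(s)\,ds$, where $Q_t$ is the quantile function of $\rho_t$.

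The distribution function is $\ell/2$-Lipschitz in time and has slope at least $\rho_-$ on $\Omega$. So $Q_t$ and $b_i$ are $v$-Lipschitz in time. Thus $\frac d{dt}|e_i|\le v-K\sigma$ almost everywhere on $\{e_i\ne0\}$, and $|e_i(T_0)|\le D$. It follows that $p=b$ from the stated time on.

As observed in [16, Theorem 2], the same intervals are optimal for every ordered configuration. Their barycenters therefore minimize $\mathcal E$ globally. ∎

### 4.3 Distributed implementation

Agent $i$ evaluates (4) from $p_i$, $a_i$ and $b_i$ alone. The quantities $K$, $\kappa$ and $\sigma$ are agreed in advance from bounds on the data. No facet integral, matrix inverse or numerical differentiator is used. The results concern ideal sliding motions, and sampled implementations are not analyzed here.

**Remark 2.** For $C^1$ densities, the regularity result of [8] shows that $\dot R=-\mathbf KR$ holds along (3) across topological changes. That hypothesis can therefore be dropped from [16, Theorem 1] itself. Moreover, Theorem 1 applies from any collision-free state, so (4) can take over whenever (3) approaches a singularity or a collision.

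## 5. Tracking limits

In this section, a *trajectory* is any continuous collision-free curve $p(t)$ together with any measurable $\phi(t)$. The bounds thus apply to centralized controllers that know the whole future of the density.

**Theorem 4 (Optimality of the order $1/U$).** Let $d\ge2$ and let $\Omega$ be the unit ball. There is a $C^\infty$ density, satisfying Assumption 1 and with bounded $\partial_t\rho$, with the following property. For every $N\ge2$ there is $\gamma_N>0$ such that, for every $U\ge1$, every trajectory with speeds at most $U$ satisfies

$$
\limsup_{T\to\infty}\frac1T\int_0^Tr\,dt\ge\frac{\gamma_N}U .
$$

*Proof.* Let $\eta_1,\eta_2,\dots$ list the nonconstant monomials, each with its mean over $\Omega$ subtracted. Choose nonzero $\chi_k\in C_c^\infty((2^{-k},2^{1-k}))$ so small that

$$
\eta(x,s)=\sum_k\chi_k(s)\eta_k(x)
$$

converges with all derivatives, $|\eta|\le\frac12$ and $|\partial_s\eta|\le1$. Put $\rho_*=1/\operatorname{vol}\Omega$. For $0<\varepsilon\le1$, an *$\varepsilon$-cycle* starting at $t_0$ is

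$$
\rho(x,t_0+\varepsilon s)=\rho_*\big(1+\varepsilon\eta(x,s)\big),\qquad 0\le s\le1 .
$$

Cycles can be concatenated smoothly, and they satisfy $|\partial_t\rho|\le\rho_*$.

*Claim.* For each $N\ge2$ there is $\theta\in(0,1]$ with the following property. If $\varepsilon\le\theta$ and each agent stays within $\theta$ of its starting point during an $\varepsilon$-cycle, then $\int_0^1r\,ds\ge\theta\varepsilon$.

Suppose not. Then there are $\varepsilon_m\to0$ and trajectories $(p^m,\phi^m)$, parametrized by $s$, with

$$
\sup_s\|p^m(s)-p^m(0)\|_\infty\to0,\qquad\frac1{\varepsilon_m}\int_0^1r_m\,ds\to0 .
$$

Along a subsequence, $r_m(s)/\varepsilon_m\to0$ for almost every $s$. Call such values of $s$ good. At a good $s$, the masses tend to $1/N$ and the agents approach their barycenters. Along a further subsequence, $p^m$ thus converges uniformly to a constant $p\in\Omega^N$, which is collision-free by Lemma 1.

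At a good $s$, the sequence $\phi^m(s)$ is bounded, since eventually no cell is empty. Its limit points are balanced for $(p,\rho_*)$. By Lemma 2(a), it converges to a vector $\phi^\star$ that does not depend on $s$.

Fix a good $s$. Let $Y_m$ be the map equal to $p_i^m(s)$ on the $i$th cell, and define $Y$ likewise from $(p,\phi^\star)$. Then $Y_m\to Y$ almost everywhere and boundedly. Each of these maps is the gradient of a maximum of affine functions. For a skew-symmetric matrix $A$, the field $Ax$ is divergence-free and tangent to $\partial\Omega$. Hence

$$
\int_\Omega Y_m\cdot Ax\,dx=\int_\Omega Y\cdot Ax\,dx=0 .
$$

Using this identity and $b_i\cdot Ab_i=0$, we obtain

$$
\varepsilon_m\rho_*\int_\Omega(Y_m\cdot Ax)\,\eta(x,s)\,dx=\sum_ia_i\,p_i^m\cdot Ab_i=\sum_ia_i\,e_i\cdot Ab_i=O(r_m(s)).
$$

Divide by $\varepsilon_m$ and pass to the limit. Then $Y\cdot Ax$ is orthogonal to $\eta(\cdot,s)$ for almost every $s$, and therefore to every $\eta_k$. It is also orthogonal to constants, so it vanishes almost everywhere. Every cell has interior, so $Ap_i=0$ for all $i$ and all skew-symmetric $A$. Since $d\ge2$, all $p_i$ are zero. This contradicts their distinctness and proves the claim.

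Now take a sequence $(k_j)_{j\ge0}$ in which every nonnegative integer occurs infinitely often. Fill the interval $[2^j-1,2^{j+1}-1]$ with $2^{-k_j}$-cycles. The resulting density depends on neither $N$ nor $U$.

Given $N$ and $U$, choose $k$ with $\theta/(2U)<2^{-k}\le\theta/U$. Whenever $k_j=k$, the claim applies to every cycle in the $j$th interval, so the mean of $r$ there is at least $\theta^2/(2U)$. That interval makes up at least half of the elapsed time. The theorem follows with $\gamma_N=\theta^2/4$. ∎

For this density, Theorems 1 and 4 show that the best achievable long-run mean residual has order exactly $1/U$. It also follows that (3) has no global collision-free solution with bounded $\mathbf M^{-1}$, for any $N\ge2$. Such a solution would have bounded speed and $r\to0$.

The next example rules out pointwise convergence even at unlimited speed. It is designed so that the stationarity condition becomes the Stoner–Wohlfarth equation of magnetic hysteresis [18] in a rotating field.

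**Theorem 5 (Exceptional times are unavoidable).** Let $N=2$ and let $\Omega$ be the unit disk, with polar coordinates $(\xi,\alpha)$. Put

$$
\hat\rho=\frac1\pi\Big(1+\frac18\xi^2\cos(2\alpha-t)+\frac38\xi^4\cos4\alpha\Big).
$$

There is $\gamma>0$ such that the following holds for every density with $\sup|\rho-\hat\rho|\le\gamma$ and every trajectory. Each time interval of length $11$ contains a time at which $r\ge\gamma$. If the speeds on that interval are at most $U$, where $U\ge1$, these times have measure at least $\gamma/U$.

*Proof.* Write $n=(p_1-p_2)/|p_1-p_2|=(\cos\theta,\sin\theta)$ with $\theta$ continuous. Put $n^\perp=(-\sin\theta,\cos\theta)$ and $\psi=2\theta$. Since $\hat\rho$ is even, the half-disks $\{\pm n\cdot x\ge0\}$ have $\hat\rho$-mass $\frac12$ and opposite barycenters $\pm\beta$. The integrals of $\sin y\sin2y$ and $\sin y\sin4y$ over $[-\frac\pi2,\frac\pi2]$ are $\frac43$ and $-\frac8{15}$. This gives

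$$
n^\perp\cdot\beta=-\frac{G}{15\pi},\qquad G:=\sin(\psi-t)-\frac67\sin2\psi .
$$

The actual cells are separated by a line $n\cdot x=h$. When $r+\gamma$ is small, the mass error gives $h=O(r+\gamma)$, and hence $b_1-b_2=2\beta+O(r+\gamma)$. Also $|n^\perp\cdot(b_1-b_2)|=|n^\perp\cdot(e_1-e_2)|\le2r$. Since $|G|\le2$ in all cases, there is an absolute constant $C_1$ with

$$
|G|\le C_1(r+\gamma).
$$

Take $\gamma=\min\{1/(80C_1),10^{-4}\}$. Then $|G|\ge1/40$ implies $r\ge\gamma$.

Suppose that $|G|\le1/20$ throughout an interval of length $3\pi$. There $|\sin(\psi-t)|\le\frac67+\frac1{20}<0.91$. By continuity, one integer $m$ satisfies

$$
\psi-t=m\pi+(-1)^m\arcsin\big(\tfrac67\sin2\psi+G\big) \tag{8}
$$

on the whole interval. The arcsine is $3$-Lipschitz on $[-0.91,0.91]$, so

$$
|t+m\pi-f(\psi(t))|\le0.15,\qquad f(\psi):=\psi-(-1)^m\arcsin\big(\tfrac67\sin2\psi\big).
$$

By (8), $\psi$ increases by more than $2\pi$ between the endpoints. It therefore takes values $\psi_0-\frac\pi4$ and $\psi_0+\frac\pi4$ at times $t_1<t_2$, for some $\psi_0$ with $\cos2\psi_0=(-1)^m$. But $\arcsin\frac67>1$, so

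$$
t_2-t_1\le f(\psi_0+\tfrac\pi4)-f(\psi_0-\tfrac\pi4)+0.3=\tfrac\pi2-2\arcsin\tfrac67+0.3<0 .
$$

This is a contradiction. Hence the initial part, of length $3\pi$, of any interval of length $11$ contains a time $t_*$ with $|G|>1/20$. This proves the first assertion.

For the second, consider $[t_*,t_*+\gamma/U]$, on which $|p_1-p_2|$ varies by at most $2\gamma$. There are two cases.

- The distance stays at most $1/8$. If a cell has zero mass, then $r\ge1$. Otherwise Lemma 1, with $\rho_+=1$ and $D=2$, gives $|b_1-b_2|\ge1/4$, so $r\ge1/16$.
- The distance exceeds $1/8$ at some time, and so stays at least $1/16$. Then $|\dot\psi|\le64U$ and $|\dot G|\le3|\dot\psi|+1\le193U$. Thus $|G|\ge1/40$ throughout.

In both cases $r\ge\gamma$ on the whole subinterval. ∎

For these densities, the hypotheses of [16, Theorem 1] fail from every initial state. The exceptional sets in Theorems 1(v) and 2(b) cannot be made empty, or even bounded. Making their measure finite requires unbounded speeds, so growing gains are necessary in general.

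## 6. Conclusions

A distributed sliding-mode law solves time-varying OT coverage without assumptions on collisions, topological changes or the sensitivity matrix. For positive bounded densities that are Lipschitz in time, it keeps the agents apart and balances the masses exactly. For $d\ge2$ its mean residual has the optimal worst-case order in the speed limit. Convergence at all times is impossible in general, but with growing gains it holds outside a set of times of arbitrarily small measure.

The upper and lower bounds are not matched in their dependence on $N$, global optimality is obtained only for $d=1$, and Theorem 5 is proved only for two agents in the plane. These questions, together with sampling and communication delays, are left open.

## References

[1] G. Acosta and R. G. Durán. An optimal Poincaré inequality in $L^1$ for convex domains. *Proc. Amer. Math. Soc.*, 132:195–202, 2004.

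[2] V. Agostiniani and R. Rossi. Singular vanishing-viscosity limits of gradient flows: the finite-dimensional case. *J. Differential Equations*, 263, 2017. arXiv:1611.08105.

[3] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

[4] M. Bansil and J. Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. *Int. Math. Res. Not.*, 2022.

[5] B. Bao, J. Cortés, and S. Martínez. Distributed time-varying coverage control via singular perturbations. arXiv:2512.02163, 2025.

[6] J. Cortés. Finite-time convergent gradient flows with applications to network consensus. *Automatica*, 42:1993–2000, 2006.

[7] J. Cortés, S. Martínez, T. Karatas, and F. Bullo. Coverage control for mobile sensing networks. *IEEE Trans. Robot. Autom.*, 20:243–255, 2004.

[8] F. de Gournay, J. Kahn, and L. Lebrat. Differentiation and regularity of semi-discrete optimal transport with respect to the parameters of the discrete measure. *Numer. Math.*, 141, 2019. arXiv:1803.00827.

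[9] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[10] D. Inoue, Y. Ito, and H. Yoshida. Optimal transport-based coverage control for swarm robot systems: generalization of the Voronoi tessellation-based method. *IEEE Control Syst. Lett.*, 5:1483–1488, 2021.

[11] J. Keene, C. Manzie, A. Chapman, and P. M. Dower. Time-varying coverage via diffeomorphic coverage control. arXiv:2611.20489, 2026.

[12] J. Kitagawa, Q. Mérigot, and B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.*, 21, 2019.

[13] S. G. Lee, Y. Diaz-Mercado, and M. Egerstedt. Multirobot control using time-varying density functions. *IEEE Trans. Robot.*, 31:489–493, 2015.

[14] J. M. Machado. Wasserstein gradient flows of semi-discrete energies: evolution of urban areas and uniform quantization. arXiv:2603.04088, 2026.

[15] Q. Mérigot, F. Santambrogio, and C. Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. *NeurIPS*, 2021. arXiv:2106.07911.

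[16] I. Napolitano and M. di Bernardo. Semi-discrete optimal transport for time-varying multi-agent coverage control. arXiv:2601.21753, 2026.

[17] M. Pavone, A. Arsie, E. Frazzoli, and F. Bullo. Equitable partitioning policies for mobile robotic networks. arXiv:0903.5267, 2009.

[18] E. C. Stoner and E. P. Wohlfarth. A mechanism of magnetic hysteresis in heterogeneous alloys. *Phil. Trans. R. Soc. A*, 240:599–642, 1948.

[19] Disentangled control of multi-agent systems. arXiv:2511.05900, 2025.
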